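\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{tabularx}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[sort,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\mc}{\operatorname{maxcut}}
\newcommand{\eps}{\varepsilon}
\newcommand{\problemdef}[3]{
\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\noindent\underline{#1}\vspace{5pt}\\
\begin{tabularx}{\textwidth}{@{}lX@{}}
\textbf{Input:} & #2\\
\textbf{Task:} & #3
\end{tabularx}
\end{minipage}}\end{center}}

\title{The Approximability of Bribery in Cup~Tournaments with~Close~Matches}
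\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{cup tournament}, $n$ players compete in a fixed balanced bracket and every loser is eliminated. A briber with a budget may pay to change the probabilities of individual matches, and wants a favorite player to win. The known NP-hardness proof for this problem with few distinct values uses matches whose outcome is certain. We study the case in which every match probability, with or without bribes, is within $\delta$ of $1/2$.

We show that for every fixed rational $\delta\in(0,1/2]$, bribing nobody is essentially the best polynomial-time approximation algorithm, unless $\mathrm{P}=\mathrm{NP}$. Suppose that all matches are fair coin flips and that each available bribe costs one unit and moves one match to $1/2+\delta$. The optimal winning probability then lies between $1/n$ and $n^{\rho}/n$, where $\rho=\log_2(1+2\delta)$. For every fixed $\eps\in(0,1)$, it is NP-hard to tell whether it is at most $(1+\eps)/n$ or at least $n^{(1-\eps)\rho}/n$.

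In contrast, for $\delta\le 1/4$ and arbitrary prices, we compute a $(1-\eps)$-optimal bribery within the budget in time $\exp(n^{O(\delta)}+(\eps^{-1}\log n)^{O(1)})$ times a polynomial in the input length. Under the Exponential Time Hypothesis, the exponent $O(\delta)$ is optimal up to an absolute constant. Under this hypothesis, near-optimal bribery therefore has time complexity $\exp(n^{\Theta(\delta)})$ for fixed $\delta\le 1/4$.
\end{abstract}

\section{Introduction}

A bribe rarely settles a match. A friendly referee or one distracted team member may turn an even contest into a slightly uneven one, but either side can still win. In a knockout competition, such small shifts accumulate over the rounds. They also act indirectly, since a match in a distant part of the bracket affects whom the favorite meets later. How hard is it to plan bribes under these conditions?

When all outcomes are certain, manipulation and bribery in a fixed bracket can be planned in polynomial time~\cite{RW09,MGKM15}. Mattei et al.~\cite{MGKM15} introduced a probabilistic model to find out what uncertainty changes. Chaudhary, Molter, and Zehavi~\cite{CMZ24} studied this model for \emph{challenge the champ} tournaments, in which the favorite must beat all other players in turn. They proved that bribery in that format is fixed-parameter tractable in the number of distinct prices, and also in the number of distinct probabilities. They asked whether their approach extends to cups, the more common format. We show that in cups, two prices and two arbitrarily close probabilities already give essentially the strongest possible hardness of approximation. The quantity that does control the running time is how lopsided a match can be.

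\paragraph{Our Setting.}
An instance of \textsc{Constructive Bribery for Cup Tournaments} (CBCT) consists of the following.
\begin{itemize}
\item A balanced bracket with $n=2^h$ players, one of whom is the favorite $e^*$.
\item For each pair of players, a list of prices and the match probabilities they buy. One entry is free.
\item A budget $B$.
\end{itemize}
We write $\OPT$ for the largest winning probability of $e^*$ that the budget can buy. An instance is \emph{$\delta$-bounded} if all listed probabilities lie in $[\frac12-\delta,\frac12+\delta]$. Ding and Weinberg~\cite{DW21} used this restriction to study collusion beyond the worst case. An instance is \emph{$\delta$-fair} if every match is a fair coin flip in the absence of bribes, and every available bribe costs one unit and raises one player's chance in one match to $\frac12+\delta$. The input specifies which bribes are available. Formal definitions are in Section~\ref{sec:prelim}.

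The following is known about the decision version of CBCT.
\begin{itemize}
\item It is in NP, and its deterministic case is in P~\cite{MGKM15}.
\item It is W[1]-hard with respect to the number of players~\cite{CMZ24}. The proof encodes a knapsack problem in large numbers.
\item It is NP-hard with probabilities in $\{0,\frac12,1\}$. This follows from a later result of Chaudhary, Molter, and Zehavi on coalition manipulation~\cite{CMZ25}. Hence few distinct values are already known not to suffice for tractability in general.
\end{itemize}
The last reduction asks whether $e^*$ can win with probability one, and it enforces constraints through matches with certain outcomes. Neither device is available when $\delta<\frac12$. We know of no earlier inapproximability result or nontrivial approximation algorithm for that case.

\paragraph{Our Contribution.}
In a $\delta$-fair instance, $e^*$ wins with probability $1/n$ if nobody is bribed, and with probability at most $(1+2\delta)^h/n$ in any case. Doing nothing is therefore a $(1+2\delta)^h$-approximation.

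\smallskip\noindent\emph{Hardness.}
In Section~\ref{sec:hardness} we prove the following for all fixed rationals $\delta\in(0,\frac12]$ and $\eps\in(0,1)$.
\begin{itemize}
\item On $\delta$-fair instances, it is NP-hard to distinguish $\OPT\le(1+\eps)/n$ from $\OPT\ge(1+2\delta)^{(1-\eps)h}/n$. Under the Exponential Time Hypothesis (ETH), this takes time $\exp(n^{\Omega(\eps\delta)})$ (Theorem~\ref{thm:hard}).
\item For $\delta<\frac12$, doing nothing also has the optimal approximation exponent on the whole class of $\delta$-bounded instances, unless $\mathrm P=\mathrm{NP}$ (Corollary~\ref{cor:resist}).
\end{itemize}
The first result holds even if a bribe only changes the odds from $50:50$ to $51:49$, and even if the budget covers every bribe on offer. With such a budget, bribery in challenge the champ tournaments is trivial. Since all players are equally strong before bribery, the result also applies under Bradley--Terry or monotonicity assumptions on the unbribed probabilities.

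The main tool is an amplifier that works for every $\delta>0$ and remains sound whichever bribes are bought. A rare group of players is given a small advantage over a larger group. Its share of the surviving probability then grows at a rate that depends on the size of the larger group. In $O(1/\delta)$ rounds this doubles a small difference between two winning probabilities.

\smallskip\noindent\emph{Algorithm.}
In Section~\ref{sec:algorithm} we show that the dependence on $\delta$ in the lower bound is the right one.
\begin{itemize}
\item On $\delta$-bounded instances with $\delta\le\frac14$, a $(1-\eps)$-optimal bribery within the budget can be found in time $\exp(n^{O(\delta)}+(\eps^{-1}\log n)^{O(1)})$, up to a polynomial factor (Theorem~\ref{thm:alg}). Prices are arbitrary.
\item If $\delta=O(\log\log n/\log n)$, this is a quasi-polynomial approximation scheme. Under ETH, no such scheme exists if $\delta$ is asymptotically larger (Corollary~\ref{cor:tight}).
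\end{itemize}
For small fixed $\delta$, approximate bribery is thus NP-hard and yet solvable in subexponential time. Exact optimization admits no $2^{o(n)}$-time algorithm under ETH (Corollary~\ref{cor:exact}). The absolute constants in our exponents are large, and we have not tried to optimize them.

The algorithm rests on a structural result. Some near-optimal bribery can be described by giving each player a short advice string, so that the bribe in a match depends only on the advice of its two players. We search for the advice by dynamic programming over small samples of the subtournaments.

\paragraph{Other Related Works.}
Much research on cups lets the manipulator choose the bracket~\cite{VAS09,AGM14,BGRS24}, sometimes together with bribes~\cite{GRSZ18,KV19}. In our setting the bracket is given. Chatterjee, Ibsen-Jensen, and Tkadlec~\cite{CIT16} study how sensitive a bracket is to small changes in the probabilities. The case $s=1$ of our recurrence~\eqref{eq:logistic} occurs in one of their examples. Iglesias, Ince, and Loh~\cite{IIL14} build arithmetic gates from deterministic voting trees.

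Our proofs borrow several ideas. Amplifying probabilities by recursive composition goes back to von Neumann~\cite{vN56} and Valiant~\cite{Val84}. Our starting gadget tests a random winner of one half against a random winner of the other, as in~\cite{CMZ25}, and encodes cuts in the manner of Alon and Naor~\cite{AN06}. Enumerating small samples is a standard method for dense optimization problems~\cite{AKK99} and for games~\cite{LMM03,AIM14}. It was combined with dynamic programming for games on trees in~\cite{BLP15}, and it gives subexponential schemes for moderately dense constraint problems~\cite{FLP16}. These results do not directly apply to CBCT, which has a decision for every \emph{pair} of players, a hard budget, and an objective whose degree grows linearly with~$n$.

\section{Problem Setting and Preliminaries}\label{sec:prelim}

We write $\log$ for the binary logarithm and $[h]$ for $\{1,\dots,h\}$. The $n=2^h$ players are the leaves of a complete binary tree, and we may assume that $e^*$ is the leftmost leaf. At a node of height $r$, the winners of its two children play a match of round $r$. Match outcomes are independent. We denote by $O_r(i)$ the set of $2^{r-1}$ players whom $i$ can meet in round $r$.

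\begin{definition}[Menu, Bribery]
The \emph{menu} of a pair $\{i,j\}$ is a list of \emph{options}. An option consists of a nonnegative integer price and a rational probability $p_{ij}=1-p_{ji}$ that $i$ beats $j$. The first option has price zero and is called the \emph{default}. A \emph{bribery} $\beta$ selects one option from every menu before play starts. Its total price is $\cost(\beta)$, and $W(\beta)$ is the resulting probability that $e^*$ wins the cup.
\end{definition}

\problemdef{\textsc{Constructive Bribery for Cup Tournaments} (CBCT)}
{A bracket with $n=2^h$ players, a favorite $e^*$, a menu for each pair of players, and a budget $B$.}
{Find a bribery $\beta$ with $\cost(\beta)\le B$ that maximizes $W(\beta)$.}

A bribery within the budget is \emph{feasible}, and $L$ denotes the binary length of the input. A bribe vector in the sense of~\cite{CMZ24} is a menu. If both players of a pair accept bribes, the menu lists the permitted combinations. In our hardness proofs at most one player of each pair accepts a bribe, and $e^*$ never does.

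\paragraph{Close Matches.}
We use two restrictions.

\begin{definition}
An instance is \emph{$\delta$-bounded} if every option has probability in $[\frac12-\delta,\frac12+\delta]$. It is \emph{$\delta$-fair} if every default has probability $\frac12$, and every menu has at most one further option, which has price $1$ and sets $p_{ij}=\frac12+\delta$ for one ordering $(i,j)$ of the pair. We call such an option an \emph{arc} from $i$ to $j$. Buying it means bribing $j$ in the match against $i$.
\end{definition}

In the terminology of~\cite{CMZ24}, a $\delta$-fair instance uses only the bribe values $0,1$ and the probability values $\frac12,\frac12+\delta$.

\paragraph{Winning Probabilities.}
Fix a bribery, and let $q_r(i)$ be the probability that $i$ wins its first $r$ matches. Then $q_0(i)=1$ and
\begin{equation}\label{eq:rec}
q_r(i)=q_{r-1}(i)\sum_{j\in O_r(i)}q_{r-1}(j)\,p_{ij},\qquad\text{where}\quad \sum_{j\in O_r(i)}q_{r-1}(j)=1 .
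\end{equation}
In particular, $W(\beta)$ is computable in polynomial time. We call the subtournament on $O_k(e^*)$ \emph{block~$k$}. It has height $k-1$. By~\eqref{eq:rec},
\begin{equation}\label{eq:product}
W(\beta)=\prod_{k=1}^h\varphi_k(\beta),\qquad \varphi_k(\beta)=\sum_{j\in O_k(e^*)}q_{k-1}(j)\,p_{e^*j}.
\end{equation}
In a $\delta$-bounded instance, \eqref{eq:rec} also gives
\begin{equation}\label{eq:range}
(1-2\delta)^r\le 2^rq_r(i)\le(1+2\delta)^r .
\end{equation}

\paragraph{Complexity Assumptions.}
An \emph{$R$-approximation} returns a feasible $\beta$ with $W(\beta)\ge\OPT/R$. ETH asserts that, for some $c>0$, \textsc{3-Sat} with $N$ variables has no $O(2^{cN})$-time algorithm. In \textsc{Max-Cut}, we are given a graph $H=(V,E)$ and an integer $1\le\kappa\le|E|$, and ask whether $\mc(H)\ge\kappa$. This problem is NP-hard~\cite{GJS76}. By the sparsification lemma~\cite{IPZ01} and the standard linear-size reductions, it has no $2^{o(|V|+|E|)}$-time algorithm under ETH.

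\section{Hardness Results}\label{sec:hardness}

The goal of this section is the following theorem.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c_0>0$ such that the following holds for all fixed rationals $\delta\in(0,\frac12]$ and $\eps\in(0,1)$. Given a $\delta$-fair instance whose budget covers all arcs, it is NP-hard to distinguish between
\[
\OPT\le\frac{1+\eps}{n}\qquad\text{and}\qquad \OPT\ge\frac{(1+2\delta)^{(1-\eps)h}}{n}.
\]
Under ETH, the two cases cannot be distinguished in time $\exp(O(n^{c_0\eps\delta}))$.
\end{theorem}

We first encode \textsc{Max-Cut} with a very small gap, then amplify the gap, and finally let $e^*$ face the resulting subtournament in almost every round. Throughout the section, $\theta=2\delta\le1$, and constants hidden in bounds on heights are absolute.

A \emph{gadget} $G$ is a balanced bracket with $\delta$-fair menus and a set of \emph{marked} players. It has no budget. Its \emph{value} $\val(G)$ is the maximum, over all briberies, of the probability that the winner is marked. To \emph{join} two gadgets of equal height, we make them the two halves of a new bracket and add no arcs. The value of the join is the average of the two values. In particular, we can \emph{pad} a gadget to any larger height without changing its value, by repeatedly joining it with a copy of itself.

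\paragraph{A Gadget with a Small Gap.}
For a graph $H=(V,E)$, let $N$ be the least power of two with $N\ge\max\{2,|V|,2|E|\}$.

\begin{lemma}\label{lem:base}
One can construct in polynomial time a gadget $G_H$ with $4N$ players and
\[
\val(G_H)=\frac12+\frac{2\delta|E|}{N^2}+\frac{2\delta^3}{N^2}\,\mc(H).
\]
\end{lemma}

\begin{proof}
Let $\vec E$ contain both orientations of every edge. Each half of the bracket consists of $N$ first-round pairs. The left half has a pair $f^+,f^-$ for each $f\in\vec E$, and the right half has a pair $u^+,u^-$ for each $u\in V$. The remaining players are dummies. We mark the whole left half and add two kinds of arcs.
\begin{itemize}
\item The \emph{choice arcs} are $(f^+,f^-)$ for $f\in\vec E$ and $(u^+,u^-)$ for $u\in V$.
\item The \emph{test arcs} of $f=(u,v)\in\vec E$ are $(f^+,u^+)$, $(f^-,u^-)$, $(f^+,v^-)$, and $(f^-,v^+)$.
\end{itemize}
Test arcs affect only the last match and favor a marked player, so it is optimal to buy all of them. Let $x_f,x_u\in\{0,1\}$ indicate which choice arcs are bought. Player $f^\pm$ wins the left half with probability $(\frac12\pm\delta x_f)/N$, and $u^\pm$ wins the right half with probability $(\frac12\pm\delta x_u)/N$. For all $x,x'$,
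\[
(\tfrac12+\delta x)(\tfrac12\pm\delta x')+(\tfrac12-\delta x)(\tfrac12\mp\delta x')=\tfrac12\pm2\delta^2xx' .
\]
Hence a marked player wins with probability
\[
\frac12+\frac{\delta}{N^2}\sum_{f=(u,v)\in\vec E}\bigl(1+2\delta^2x_f(x_u-x_v)\bigr).
\]
For fixed $(x_u)_{u\in V}$, the maximum of $\sum_f x_f(x_u-x_v)$ is the number of edges $\{u,v\}$ with $x_u\ne x_v$. The formula follows.
\end{proof}

\paragraph{Amplifying the Gap.}
For $0\le y_0\le s\le1$, consider the sequence
\begin{equation}\label{eq:logistic}
y_{t+1}=y_t\bigl(1+\theta(s-y_t)\bigr),\qquad\text{equivalently}\qquad s-y_{t+1}=(s-y_t)(1-\theta y_t).
\end{equation}
It is nondecreasing and stays in $[0,s]$. The map $y\mapsto y(1+\theta(s-y))$ has derivative at least $1-\theta y\ge0$ on $[0,s]$, and it is nondecreasing in $s$. So $y_t$ is nondecreasing in both $y_0$ and $s$.

The next lemma realizes this sequence as the \emph{exact} value of a gadget. Exactness matters because the initial gap is tiny and the briber may treat different copies of a gadget differently.

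\begin{lemma}\label{lem:growth}
Let $Z\subseteq M$ be sets of players of a gadget $G$. Suppose that under every bribery the winner lies in $Z$ with probability at most $y_0$ and in $M$ with probability at most $s$, and that some bribery attains both bounds. Form $G'$ by placing $2^T$ copies of $G$ in a balanced bracket. Add an arc from every $Z$-player to every $(M\setminus Z)$-player of every other copy, and mark exactly the $Z$-players. Then $\val(G')=y_T$, and some optimal bribery buys all new arcs.
\end{lemma}

\begin{proof}
Fix a bribery of $G'$. We show by induction on $t$ that, at a node $t$ levels above the copies, the winner is an $M$-player with probability at most $s$ and a $Z$-player with probability at most $y_t$. For $t=0$ this is the assumption.

Let $s_{\mathrm L},y_{\mathrm L}$ and $s_{\mathrm R},y_{\mathrm R}$ be these probabilities at the two children of a node on level $t+1$. At this node, every match between an $M$-player and a player outside $M$ is fair. Thus an $M$-player wins with probability $(s_{\mathrm L}+s_{\mathrm R})/2\le s$. Each arc that is bought moves probability from $M\setminus Z$ to $Z$. Thus a $Z$-player wins with probability at most
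\[
\Phi=\frac{y_{\mathrm L}+y_{\mathrm R}}2+\delta\,y_{\mathrm L}(s_{\mathrm R}-y_{\mathrm R})+\delta\,y_{\mathrm R}(s_{\mathrm L}-y_{\mathrm L}),
\]
with equality if all arcs at this node are bought. Raising $s_{\mathrm L}$ and $s_{\mathrm R}$ to $s$ does not decrease $\Phi$. After that, $\partial\Phi/\partial y_{\mathrm L}=\frac12+\delta(s-2y_{\mathrm R})\ge\frac12-\delta\ge0$ whenever $y_{\mathrm R}\le s$, and symmetrically for $y_{\mathrm R}$. Raising both to $y_t\le s$ gives $\Phi\le y_t+2\delta y_t(s-y_t)=y_{t+1}$.

All bounds are attained by using the assumed bribery in each copy and buying all new arcs.
\end{proof}

\begin{lemma}\label{lem:amplify}
Let $G$ be a gadget of height $d$, let $0\le a<b\le1$ be rational, and let $J\ge1$ be an integer. One can construct a gadget $G^*$ of height
$d+O\bigl(\delta^{-1}(J+\log\frac1{b-a})\bigr)$
such that
\[
\val(G)\le a\ \Longrightarrow\ \val(G^*)\le e^{-J},\qquad
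\val(G)\ge b\ \Longrightarrow\ \val(G^*)\ge1-e^{-J}.
\]
The running time is polynomial in the size of $G^*$ and the encoding lengths of $a,b,\delta$.
\end{lemma}

\begin{proof}
We describe a \emph{step} with an integer parameter $\ell\ge3$. It replaces the gadget and the two thresholds $a,b$ by new ones.

Put $m=2000\ell$. Pad $G$ to height at least $m$, and join it with a bracket $D$ of the same height that has no arcs. Let $M$ consist of the marked players of $G$ and all players of $D$. Let $Z$ consist of a $2^{1-m}$ fraction of the players of $D$. Under every bribery, the winner of the join lies in $Z$ with probability $2^{-m}$. The maximum probability that it lies in $M$ is $(1+\val(G))/2$. So Lemma~\ref{lem:growth} applies, and the value of the resulting gadget is a nondecreasing function of $\val(G)$.

To choose $T$, let $(y_t)$ and $(y'_t)$ follow~\eqref{eq:logistic} from $y_0=y'_0=2^{-m}$, with parameters $s=(1+a)/2$ and $s'=(1+b)/2$, respectively. Let $T$ be the least index with $y_T\ge2^{-\ell}$. The new thresholds are $y_T$ and $y'_T$: a value at most $a$ becomes at most $y_T$, and a value at least $b$ becomes at least $y'_T$.

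For $t<T$ we have $s-y_t\ge\frac14$, so $1+\theta/4\le y_{t+1}/y_t\le1+\theta\le2$. Consequently,
\begin{equation}\label{eq:T}
2^{-\ell}\le y_T<2^{1-\ell},\qquad \theta T\ge\frac{m-\ell}{2},\qquad T=O(\ell/\delta).
\end{equation}
The step adds at most $m+1+T=O(\ell/\delta)$ to the height.

We compare the two sequences through the ratios $o_t=y_t/(s-y_t)$ and $o'_t=y'_t/(s'-y'_t)$. Their denominators are positive by~\eqref{eq:logistic}. Since $y'_t\ge y_t$,
\[
\frac{o_{t+1}}{o_t}=1+\frac{\theta s}{1-\theta y_t},\qquad
\frac{o'_{t+1}}{o'_t}=1+\frac{\theta s'}{1-\theta y'_t}\ge1+\frac{\theta s'}{1-\theta y_t}.
\]
Put $\Delta=s'-s=(b-a)/2$. In each round, $o'_t/o_t$ is multiplied by at least
\[
1+\frac{\theta\Delta}{1+\theta(s-y_t)}\ge1+\frac{\theta\Delta}2\ge e^{\theta\Delta/4}.
\]
Initially, $o'_0/o_0=(s-y_0)/(s-y_0+\Delta)\ge e^{-4\Delta}$. By~\eqref{eq:T} we have $\theta T/4-4\ge200\ell$, and therefore
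\begin{equation}\label{eq:odds}
o'_T\ge o_T\,e^{100\ell(b-a)} .
\end{equation}
We build $G^*$ in three phases.

\smallskip\noindent\emph{Phase 1: reaching a constant gap.}
Perform a step with $\ell=3$. Then $\frac18\le y_T<\frac14$, so $o:=o_T\in[\frac18,1]$. Put $\sigma=\min\{300(b-a),1\}$. By~\eqref{eq:odds}, $o'_T\ge o(1+\sigma)$. Since $y_T=so/(1+o)$ and $y'_T\ge so'_T/(1+o'_T)$,
\[
y'_T-y_T\ge\frac{s\,o\,\sigma}{(1+o)(1+o+o\sigma)}\ge\frac{\sigma}{96}\ge\min\Bigl\{2(b-a),\frac1{100}\Bigr\}.
\]
After at most $\lceil\log\frac1{b-a}\rceil$ such steps, the thresholds differ by at least $\frac1{100}$.

\smallskip\noindent\emph{Phase 2: making the lower threshold small.}
Perform one step with $\ell=10J$. The lower threshold becomes less than $2^{1-10J}$. By~\eqref{eq:odds}, $o'_T\ge2^{-\ell}e^\ell\ge1$, so the upper threshold becomes at least $s'/2\ge\frac14$.

\smallskip\noindent\emph{Phase 3: making the upper threshold large.}
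Apply Lemma~\ref{lem:growth} with $Z$ the marked players, $M$ all players, and $T=\lceil4J/\theta\rceil$. Now $s=1$ and $y_0$ is the value of the current gadget. If $y_0\ge\frac14$, then $1-y_T\le(1-\theta/4)^T\le e^{-J}$. If $y_0\le2^{1-10J}$, then $y_T\le y_0e^{\theta T}\le2^{1-10J}e^{4J+1}\le e^{-J}$.

\smallskip
The three phases give the stated height. We compute all thresholds exactly. Each level added to the bracket increases the maximum bit length by at most a constant factor, so the bit lengths stay polynomial in the size of $G^*$ and the lengths of $a,b,\delta$.
\end{proof}

\paragraph{Hardness of CBCT.}
We state the reduction in a form that also allows $\delta$ to depend on $n$.

\begin{proposition}\label{prop:reduction}
There is an absolute constant $C_0$ with the following property. Let $(H,\kappa)$ be a \textsc{Max-Cut} instance, let $\delta\in(0,\frac12]$ and $\eps\in(0,1)$ be rational, and let $h$ be a positive integer with
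\begin{equation}\label{eq:h}
\eps\delta h\ge C_0\log\frac{Nh}{\eps\delta}.
\end{equation}
In time polynomial in $n=2^h$ and the input length, one can construct a $\delta$-fair instance with $n$ players, whose budget covers all arcs, such that $\OPT\ge(1+2\delta)^{(1-\eps)h}/n$ if $\mc(H)\ge\kappa$, and $\OPT\le(1+\eps)/n$ otherwise.
\end{proposition}

\begin{proof}
Let $a$ and $b$ be the values of the formula in Lemma~\ref{lem:base} for cut sizes $\kappa-1$ and $\kappa$. They lie in $[0,1]$, and $b-a=2\delta^3/N^2$. Apply Lemma~\ref{lem:amplify} to $G_H$ with $J=\lceil\log(2h/\eps)\rceil$, so that $e^{-J}\le\eps/(2h)$. The resulting gadget $G^*$ has height $d=O(\delta^{-1}\log\frac{Nh}{\eps\delta})$. For large enough $C_0$, condition~\eqref{eq:h} gives $d\le\eps h/2$.

Blocks $1,\dots,d$ of the new instance have no arcs. Each block $k>d$ is a copy of $G^*$ padded to height $k-1$, and we add an arc from $e^*$ to each of its marked players. The budget is the number of arcs. The factors in~\eqref{eq:product} depend on disjoint sets of arcs, and it is optimal to buy all arcs leaving $e^*$. Hence
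\[
\OPT=\frac1n\bigl(1+\theta\val(G^*)\bigr)^{h-d}.
\]

Suppose $\mc(H)\ge\kappa$. Then $\val(G^*)\ge1-\eps/2$. Since $1+\theta x\ge(1+\theta)^x$ for $x\in[0,1]$,
\[
n\cdot\OPT\ge(1+\theta)^{(1-\eps/2)^2h}\ge(1+\theta)^{(1-\eps)h}.
\]

Suppose $\mc(H)<\kappa$. Then $\val(G^*)\le\eps/(2h)$, and $n\cdot\OPT\le e^{\eps/2}\le1+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For fixed $\delta,\eps$ and large $N$, the choice $h=\lceil 2C_0\log N/(\eps\delta)\rceil$ satisfies~\eqref{eq:h}, and the two cases are disjoint. As $n\le2N^{2C_0/(\eps\delta)}$, the reduction runs in polynomial time. With $c_0=1/(4C_0)$, an algorithm running in time $\exp(O(n^{c_0\eps\delta}))$ would solve \textsc{Max-Cut} in time $2^{O(\sqrt N)}$, contradicting ETH.
\end{proof}

\paragraph{Consequences.}
By~\eqref{eq:range}, choosing all defaults is a $(1+2\delta)^h$-approximation on $\delta$-fair instances. On $\delta$-bounded instances with $\delta<\frac12$ it is a $\mu^h$-approximation, where $\mu=(1+2\delta)/(1-2\delta)$. Both exponents are optimal.

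\begin{corollary}\label{cor:resist}
Fix rationals $\delta\in(0,\frac12)$ and $\eps\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time
\begin{enumerate}
\item $(1+2\delta)^{(1-\eps)h}$-approximation on $\delta$-fair instances,
\item $\mu^{(1-\eps)h}$-approximation on $\delta$-bounded instances, even if bribes are available only in the first round and all cost one unit.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:hard} applied with $\eps/2$. For the second, take the same instances and lower the default probability of $e^*$ to $\frac12-\delta$ against everyone. An arc leaving $e^*$ still raises it to $\frac12+\delta$. Then
\[
\OPT=(\tfrac12-\delta)^h\bigl(1+(\mu-1)\val(G^*)\bigr)^{h-d}.
\]
The last factor is at least $\mu^{(1-\eps/2)h}$ for yes-instances of \textsc{Max-Cut} and at most the constant $e^{\mu-1}$ for no-instances. By construction, some optimal bribery buys every arc that is not a copy of a choice arc. We may therefore make each such arc the only option of its menu, at price zero, without changing $\OPT$. The remaining bribes all concern the first round.
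\end{proof}

The second claim shows that the difficulty does not come from paying in advance for matches that may never be played.

\begin{corollary}\label{cor:exact}
Fix a rational $\delta\in(0,\frac12]$. Under ETH, $\OPT$ cannot be computed on $\delta$-fair instances in time $2^{o(n)}$.
\end{corollary}

\begin{proof}
Use $G_H$ as the last block of a cup with $n=8N$ players. Add arcs from $e^*$ to its marked players, add no other arcs, and let the budget cover all arcs. Then $\OPT=(1+\theta\val(G_H))/n$, which determines $\mc(H)$.
\end{proof}

\section{Algorithmic Results}\label{sec:algorithm}

We now give the approximation scheme.

\begin{theorem}\label{thm:alg}
There are an absolute constant $C$ and a deterministic algorithm with the following guarantee. Given a $\delta$-bounded instance with $\delta\le\frac14$ and a rational $\eps\in(0,1)$, it computes a feasible bribery $\beta$ with $W(\beta)\ge(1-\eps)\OPT$ in time
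\[
\exp\Bigl(O\bigl(n^{C\delta}+(\eps^{-1}\log n)^C\bigr)\Bigr)\cdot L^{C}.
\]
\end{theorem}

All estimates are expressed through the integer
\[
\Gamma=\bigl\lceil\max\{(1+4\delta)^h,\ h,\ 1/\eps,\ 100\}\bigr\rceil .
\]
Since $(1+4\delta)^h\le n^{6\delta}$, it suffices to achieve running time $\exp(\Gamma^{O(1)})L^{O(1)}$. For a bribery, put $z_r(i)=2^rq_r(i)$. As $(1-2\delta)(1+4\delta)\ge1$, inequality~\eqref{eq:range} gives
\begin{equation}\label{eq:z}
1/\Gamma\le z_r(i)\le\Gamma .
\end{equation}
All match probabilities and all factors $\varphi_k$ lie in $[\frac14,\frac34]$.

We first bound how errors travel through the bracket. We then simplify the menus, show that short advice describes a near-optimal bribery, and search for that advice.

\paragraph{Propagation of Errors.}
An approximate solution of~\eqref{eq:rec} is close to the true solution.

\begin{lemma}\label{lem:stable}
Fix a bribery. Let $w_r(i)$ be positive numbers with $w_0(i)=1$ such that, for all players $i$ and all $r\in[h]$,
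\[
\left|\ln\frac{w_r(i)}{2w_{r-1}(i)}-\ln\frac{\sum_{j\in O_r(i)}w_{r-1}(j)\,p_{ij}}{\sum_{j\in O_r(i)}w_{r-1}(j)}\right|\le\eta .
\]
Then $|\ln w_h(i)-\ln z_h(i)|\le\Gamma^2\eta$ for all $i$.
\end{lemma}

\begin{proof}
By~\eqref{eq:rec}, the numbers $z_r(i)$ satisfy the hypothesis with $\eta=0$. Let $D_r=\max_i|\ln(w_r(i)/z_r(i))|$. Fix $i$ and $r$, and put $\zeta_j=\ln(w_{r-1}(j)/z_{r-1}(j))$. For $t\in[0,1]$, let $\psi(t)$ be the mean of $p_{ij}$ when $j\in O_r(i)$ is drawn with probability proportional to $z_{r-1}(j)e^{t\zeta_j}$. Then $\psi'(t)$ is the covariance of $p_{ij}$ and $\zeta_j$ under this distribution. Their standard deviations are at most $\delta$ and $D_{r-1}$, so $|\psi'(t)|\le\delta D_{r-1}$. Since $\psi(t)\ge\frac14$, we get $|\ln\psi(1)-\ln\psi(0)|\le4\delta D_{r-1}$. Hence $D_r\le(1+4\delta)D_{r-1}+\eta$. With $D_0=0$, this gives $D_h\le h(1+4\delta)^h\eta\le\Gamma^2\eta$.
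\end{proof}

Next we bound the influence of individual matches. With every internal node $v$ we associate a block index $k(v)$, a set $\Pi_v$ of ordered pairs, and a \emph{mass} $m_v$.
\begin{itemize}
\item If $v$ is the ancestor of $e^*$ of height $k$, then $k(v)=k$, $\Pi_v=\{e^*\}\times O_k(e^*)$, and $m_v=1$.
\item If $v$ has height $r$ and lies in block $k$, then $k(v)=k$ and $m_v=2^{r-k+1}$. The set $\Pi_v$ contains all $(i,j)$ with $i$ below the left child and $j$ below the right child of $v$.
\end{itemize}
The pairs in the sets $\Pi_v$ are called \emph{relevant}. By~\eqref{eq:product}, no other match affects $W$. We fix all other matches to their defaults. The \emph{weight} of $\pi\in\Pi_v$ is $\omega_\pi=m_v/|\Pi_v|$. Every level of a block has total mass one, so
\begin{equation}\label{eq:mass}
\sum_\pi\omega_\pi=\sum_v m_v=\sum_{k=1}^hk\le\Gamma^2 .
\end{equation}

\begin{lemma}\label{lem:linear}
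Let $\beta$ be a bribery, let $v$ be an internal node, and put $k=k(v)$. There are numbers $a_i,b_i\in[0,\Gamma]$ for the players below $v$ such that every bribery $\beta'$ that differs from $\beta$ only on $\Pi_v$ satisfies
\[
\varphi_k(\beta')-\varphi_k(\beta)=\frac{m_v}{|\Pi_v|}\sum_{(i,j)\in\Pi_v}a_ia_j(b_i-b_j)(p'_{ij}-p_{ij}).
\]
Here $p$ and $p'$ are the probabilities under $\beta$ and $\beta'$. The other factors in~\eqref{eq:product} do not change.
\end{lemma}

\begin{proof}
If $v$ is an ancestor of $e^*$, take $a_{e^*}=b_{e^*}=1$, and take $a_j=z_{k-1}(j)$ and $b_j=0$ for the other players.

Let $v$ lie in block $k$ and have height $r$. For $i$ below $v$, let $u_v(i)$ be the probability that $e^*$ would beat the winner of the block, given that $i$ wins at $v$. This number does not depend on the options chosen at or below $v$.

We claim that the values of $u_v$ lie in an interval of length $(\frac12+\delta)^{k-1-r}$. This is clear at the root of the block. If $v'$ is a child of $v$ and $j$ is the random winner of the other child, then
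\[
u_{v'}(i)=\mathbb E_j\bigl[u_v(j)+p_{ij}\,(u_v(i)-u_v(j))\bigr].
\]
For fixed $j$, the differences $u_v(i)-u_v(j)$ lie in the interval $I_j=[\min u_v-u_v(j),\ \max u_v-u_v(j)]$, which contains zero. After multiplication by $p_{ij}$ they lie in $(\frac12+\delta)I_j$. Taking the expectation proves the claim by induction. The length in the claim is at most $\Gamma m_v$.

Finally,
\[
\varphi_k=\sum_{(i,j)\in\Pi_v}q_{r-1}(i)\,q_{r-1}(j)\bigl(u_v(j)+p_{ij}(u_v(i)-u_v(j))\bigr)
\]
and $|\Pi_v|=4^{r-1}$. So we can take $a_i=z_{r-1}(i)$ and $b_i=(u_v(i)-\min u_v)/m_v$.
\end{proof}

Changing one pair at a time and using $\varphi_k\ge\frac14$, we obtain for any two briberies
\begin{equation}\label{eq:lip}
|\ln W(\beta')-\ln W(\beta)|\le4\Gamma^3\sum_\pi\omega_\pi\,|p'_\pi-p_\pi| .
\end{equation}

\paragraph{Reducing the Menus.}
The search will estimate the cost of a bribery from samples. For this we need bounded prices and some slack in the budget. An instance with budget $B$ is \emph{reduced} if every menu has at most $\Gamma^7$ options and every price in the menu of a relevant pair $\pi$ is at most $\Gamma^5\omega_\pi B$.

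\begin{lemma}\label{lem:reduce}
In time $\exp(\Gamma^{O(1)})L^{O(1)}$ one can compute a list of reduced $\delta$-bounded instances on the same bracket with the following properties.
\begin{enumerate}
\item Every feasible bribery of a listed instance yields a feasible bribery of the input with the same winning probability.
\item Some listed instance, with budget $B'$, has a bribery $\beta$ with $\cost(\beta)\le(1-\Gamma^{-7})B'$ and $\ln W(\beta)\ge\ln\OPT-10\Gamma^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We modify the instance in three steps and follow an optimal bribery through them. Losses refer to $\ln W$ and are bounded by~\eqref{eq:mass} and~\eqref{eq:lip}.

First, divide $[\frac14,\frac34]$ into $\Gamma^7$ intervals of equal length. In each menu keep only one cheapest option per interval, preferring the default. Switching to the retained options does not increase the cost and loses at most $4\Gamma^3\Gamma^2\Gamma^{-7}=4\Gamma^{-2}$.

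Second, call $\pi$ \emph{heavy} if $\omega_\pi>\Gamma^{-5}$. There are at most $\Gamma^7$ heavy pairs. Create one instance for each affordable choice of options for them. In that instance, the chosen option of a heavy pair is its only option and is free, and $B'$ is the budget that remains after paying for the choice. We continue with the instance that agrees with our bribery.

Third, delete every option of a pair $\pi$ whose price exceeds $\Gamma^5\omega_\pi B'$. The pairs on which our bribery uses such an option have total weight at most $\Gamma^{-5}$, because it costs at most $B'$. Resetting them to their defaults changes each probability by at most $\frac12$ and loses at most $2\Gamma^{-2}$. The instances are now reduced and have the first property.

It remains to create slack. Order the pairs on which the bribery pays a positive price by nonincreasing ratio of price to weight. None of them is heavy. Take the shortest prefix of weight at least $\Gamma^{-5}$, or all of these pairs if there is no such prefix. This set has weight at most $2\Gamma^{-5}$. By~\eqref{eq:mass}, it accounts for at least a $\Gamma^{-7}$ fraction of the cost. Resetting it to the defaults loses at most $4\Gamma^{-2}$ and gives the second property.
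\end{proof}

From now on we work with a reduced instance and call its budget $B$.

\paragraph{Describing a Bribery by Short Advice.}
A bribery makes a separate decision for every pair of players. The next lemma replaces these decisions by one short string per player.

\begin{lemma}\label{lem:advice}
There are a length $A=\Gamma^{O(1)}$ and a rule, computable in time $(\Gamma L)^{O(1)}$, that assigns an option to every relevant pair $(i,j)$ and every two strings $\alpha_i,\alpha_j\in\{0,1\}^A$, with the following property. For every bribery $\beta$ there are strings $\alpha=(\alpha_i)_i$ such that the bribery $\beta_\alpha$ produced by the rule satisfies
\[
\cost(\beta_\alpha)\le\cost(\beta),\qquad\ln W(\beta_\alpha)\ge\ln W(\beta)-8\Gamma^{-2}.
\]
\end{lemma}

\begin{proof}
The string $\alpha_i$ has one record for each of the $h$ ancestors of $i$. For $(i,j)\in\Pi_v$, the rule reads only the two records for $v$. It returns the default if they are ill-formed. We process the internal nodes one at a time. At $v$ we modify the current bribery only on $\Pi_v$, and we write records from which the new options can be recovered. Later steps change neither these options nor these records.

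If $|\Pi_v|\le\Gamma^7$, we change nothing, and each record for $v$ lists the options chosen on all of $\Pi_v$.

Suppose $|\Pi_v|>\Gamma^7$. Apply Lemma~\ref{lem:linear} to the current bribery, and round $a_i,b_i$ down to multiples $\tilde a_i,\tilde b_i$ of $\Gamma^{-7}$. For $\pi=(i,j)$ put $g_\pi=\tilde a_i\tilde a_j(\tilde b_i-\tilde b_j)$. Then
\begin{equation}\label{eq:g}
|g_\pi|\le\Gamma^3,\qquad|g_\pi-a_ia_j(b_i-b_j)|\le3\Gamma^{-5}.
\end{equation}
Let $B_v$ be the amount currently spent on $\Pi_v$, and let $p_\pi$ be the current probabilities. Maximizing $\sum_\pi g_\pi p'_\pi$ at cost at most $B_v$ is a multiple-choice knapsack problem. We use its classical Lagrangian solution (see~\cite{SZ79}).

For $\lambda\ge0$, consider the options $(c,p)$ of $\pi$ that maximize $g_\pi p-\lambda c$. Call a cheapest one \emph{low} and a most expensive one \emph{high}, breaking ties by position in the menu. The maximum is a convex piecewise linear function of $\lambda$. Its right derivative is minus the low price, and its left derivative is minus the high price. For large $\lambda$ the low price is zero. Hence there is a least $\lambda\ge0$ at which the low options of $\Pi_v$ cost at most $B_v$ in total. Fix this $\lambda$. Order $\Pi_v$ lexicographically, and let $\sigma_t$ choose the high option on the first $t$ pairs and the low option on the rest.

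If $\lambda=0$, take $t=0$. Then $\sigma_0$ maximizes every term $g_\pi p'_\pi$. If $\lambda>0$, then by minimality the high options cost more than $B_v$ in total. Take the largest $t$ such that $\sigma_t$ costs at most $B_v$. The choice $\sigma_{t+1}$ maximizes $\sum_\pi(g_\pi p'_\pi-\lambda c'_\pi)$ and costs more than $B_v$. So its value $\sum_\pi g_\pi p'_\pi$ is at least $\sum_\pi g_\pi p_\pi$. It differs from $\sigma_t$ on a single pair. In both cases, $\sigma_t$ costs at most $B_v$ and its probabilities $p'_\pi$ satisfy
\[
\sum_{\pi\in\Pi_v}g_\pi(p'_\pi-p_\pi)\ge-\Gamma^3 .
\]

We switch to $\sigma_t$ on $\Pi_v$. By Lemma~\ref{lem:linear} and~\eqref{eq:g}, the factor $\varphi_{k(v)}$ decreases by at most
\[
m_v\bigl(\Gamma^3/|\Pi_v|+3\Gamma^{-5}\bigr)\le2m_v\Gamma^{-4}.
\]
Thus $\ln W$ decreases by at most $8m_v\Gamma^{-4}$. By~\eqref{eq:mass}, the total loss over all nodes is at most $8\Gamma^{-2}$.

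The record of player $i$ for $v$ holds $\tilde a_i$, $\tilde b_i$, $t$, and a description of $\lambda$. If $\lambda>0$, then some pair $\pi$ has two maximizing options $(c,p)$ and $(\bar c,\bar p)$ with $c\ne\bar c$, so $\lambda=g_\pi(p-\bar p)/(c-\bar c)$. We describe $\lambda$ by $\pi$, the number $g_\pi$, and the positions of the two options. The record therefore has $O(h+\log\Gamma)$ bits, however large the prices are. Given $(i,j)$, the rule computes $g_{(i,j)}$ from the two records, reads $\lambda$ and $t$ from the record of $i$, and returns the option of $\sigma_t$.
\end{proof}

\paragraph{Samples and Certificates.}
A \emph{label} of player $i$ is a tuple $x=(i,\alpha,w_1,\dots,w_h)$. Here $\alpha\in\{0,1\}^A$, and each $w_r=w_r(x)$ is a multiple of $\Gamma^{-8}$ in $[1/\Gamma,\Gamma]$. The number $w_r$ is a guess for $z_r(i)$, and we put $w_0=1$. The set $X$ of all labels has size $\exp(\Gamma^{O(1)})$. For labels $x,y$ of different players, the rule determines an option (for an irrelevant match, the default). Let $c(x,y)$ be its price, and let $p(x,y)$ be the probability that the player of $x$ wins.

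For every label $x$ of a player $i$ and every $r\in[h]$, we define three \emph{tests} $X\to[0,1]$. On a label $y$ of a player $j\in O_r(i)$, they are
\[
f_{x,r}(y)=\frac{w_{r-1}(y)}{\Gamma},\qquad
f^{\mathrm{win}}_{x,r}(y)=\frac{w_{r-1}(y)\,p(x,y)}{\Gamma},\qquad
f^{\mathrm{pay}}_{x,r}(y)=\frac{c(x,y)}{\Gamma^5\omega_{(i,j)}B}.
\]
The last test is zero if $B=0$ or the ordered pair $(i,j)$ is not relevant. All three are zero on other labels. The family $\mathcal F$ of all tests has size at most $3h|X|$. Put
\[
\xi=\Gamma^{-16},\qquad K=\xi^{-2}\lceil\log(6h|X|)\rceil=\Gamma^{O(1)} .
\]

For a nonempty sequence $S$ of labels, $S(f)$ denotes the average of $f$ over $S$. If $S$ consists of labels of players in $O_r(i)$, we define
\[
P_{x,r}(S)=\frac{S(f^{\mathrm{win}}_{x,r})}{S(f_{x,r})},\qquad
Q_{x,r}(S)=\Gamma^5B\,\Omega_{i,r}\,S(f^{\mathrm{pay}}_{x,r}).
\]
Here $\Omega_{i,r}$ is the total weight of the relevant pairs $(i,j)$ with $j\in O_r(i)$. Either none of the pairs in $\{i\}\times O_r(i)$ is relevant, or all are relevant and have equal weight. Thus, if $S$ contains exactly one label of each player of $O_r(i)$, then $Q_{x,r}(S)$ is exactly the price paid on the relevant pairs in $\{i\}\times O_r(i)$.

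A \emph{sample} for a node $v$ is a sequence of $K$ labels of players below $v$. For a leaf $i$ we require all $K$ labels to be equal, and we call this label $x_i$. Let $v(i,r)$ be the root of the subtournament on $O_r(i)$.

\begin{definition}[Certificate]
A \emph{certificate} assigns a sample $S_v$ to every node $v$ so that the following conditions hold.
\begin{itemize}
\item[(C1)] For every node $v$ with children $v',v''$ and every $f\in\mathcal F$,
\[
\bigl|S_v(f)-\tfrac12\bigl(S_{v'}(f)+S_{v''}(f)\bigr)\bigr|\le2\xi .
\]
\item[(C2)] For every player $i$ and every $r\in[h]$,
\[
\left|\frac{w_r(x_i)}{2w_{r-1}(x_i)}-P_{x_i,r}(S_{v(i,r)})\right|\le\Gamma^{-6}.
\]
\item[(C3)] The \emph{estimated cost} $\hat c=\sum_{i,r}Q_{x_i,r}(S_{v(i,r)})$ is at most $(1-\frac12\Gamma^{-7})B$.
\end{itemize}
Its \emph{score} is $w_h(x_{e^*})/n$. Its bribery is $\beta_\alpha$, where $\alpha$ is the advice in the leaf labels.
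\end{definition}

A sample at an internal node may contain labels that differ from the leaf labels. Condition (C1) is enough to make it represent the leaves on all tests.

\begin{lemma}\label{lem:cert}
\leavevmode
\begin{enumerate}
\item The bribery $\beta$ of a certificate with score $\tau$ is feasible and satisfies $\ln W(\beta)\ge\ln\tau-\Gamma^{-3}$.
\item If $\cost(\beta_\alpha)\le(1-\Gamma^{-7})B$, then there is a certificate with score at least $(1-\Gamma^{-7})W(\beta_\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider any assignment of samples that satisfies (C1), and let $\beta$ be the bribery given by its leaf labels. Let $U_v$ list the labels $x_i$ of all leaves below $v$, once each. Then $U_v(f)$ is exactly the average of the corresponding values at the two children. By induction on the height, $|S_v(f)-U_v(f)|\le2h\xi\le2\Gamma^{-15}$ for all $v$ and $f$. The denominator of $P_{x,r}$ is at least $\Gamma^{-2}$, and $P_{x,r}\le1$. Also $\sum_{i,r}\Omega_{i,r}\le\Gamma^2$, and $\cost(\beta)=\sum_{i,r}Q_{x_i,r}(U_{v(i,r)})$. It follows that
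\begin{equation}\label{eq:est}
\bigl|P_{x_i,r}(S_{v(i,r)})-P_{x_i,r}(U_{v(i,r)})\bigr|\le4\Gamma^{-13},\qquad
|\hat c-\cost(\beta)|\le2\Gamma^{-8}B\le\tfrac12\Gamma^{-7}B .
\end{equation}

\smallskip\noindent\emph{First claim.}
Feasibility follows from (C3) and~\eqref{eq:est}. By (C2) and~\eqref{eq:est}, the ratio $w_r(x_i)/(2w_{r-1}(x_i))$ is within $2\Gamma^{-6}$ of $P_{x_i,r}(U_{v(i,r)})\ge\frac14$. Their logarithms therefore differ by at most $10\Gamma^{-6}\le\Gamma^{-5}$. This is the hypothesis of Lemma~\ref{lem:stable} for $w_r(i)=w_r(x_i)$ and $\eta=\Gamma^{-5}$. Since $z_h(e^*)=nW(\beta)$, the claim follows.

\smallskip\noindent\emph{Second claim.}
Label player $i$ with $\alpha_i$ and with the numbers $z_r(i)$ of $\beta_\alpha$, rounded down to multiples of $\Gamma^{-8}$. By~\eqref{eq:z} these are valid labels, and
\[
(1-\Gamma^{-7})z_r(i)\le w_r(x_i)\le z_r(i).
\]
This gives the bound on the score. For an internal node $v$, draw $K$ labels independently and uniformly from $U_v$. By Hoeffding's inequality~\cite{Hoe63}, the probability that some test average differs from $U_v(f)$ by more than $\xi$ is at most $2|\mathcal F|e^{-2K\xi^2}<1$. Let $S_v$ be an outcome with no such test. Then (C1) holds, so~\eqref{eq:est} applies and gives (C3).

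By~\eqref{eq:rec}, both $w_r(x_i)/(2w_{r-1}(x_i))$ and $P_{x_i,r}(U_{v(i,r)})$ are within a factor $(1-\Gamma^{-7})^{\pm1}$ of $z_r(i)/(2z_{r-1}(i))\le\frac34$. So they differ by at most $2\Gamma^{-7}$. Since $2\Gamma^{-7}+4\Gamma^{-13}\le\Gamma^{-6}$, condition (C2) follows from~\eqref{eq:est}.
\end{proof}

\paragraph{Finding the Best Certificate.}
It remains to search through the certificates.

\begin{lemma}\label{lem:dp}
In time $\exp(\Gamma^{O(1)})L^{O(1)}$ one can find a certificate of maximum score or determine that none exists.
\end{lemma}

\begin{proof}
There are at most $\Gamma^9$ possible scores. For each score $\tau$, we minimize $\hat c$ subject to (C1), (C2), and $w_h(x_{e^*})=n\tau$, and then check (C3).

A \emph{context} for a node $v$ consists of a sample for $v$ and a sample for the sibling of every non-root node on the path from $v$ to the root, including $v$. A node has at most $|X|^{K(h+1)}=\exp(\Gamma^{O(1)})$ contexts. For each context we compute the least contribution to $\hat c$ of the players below $v$, over all ways of assigning samples below $v$ that satisfy the conditions at and below $v$.

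The context of a leaf $i$ contains $x_i$ and all samples $S_{v(i,r)}$. So we can check (C2) for $i$, check the score if $i=e^*$, and evaluate $\sum_rQ_{x_i,r}(S_{v(i,r)})$. The entry is $\infty$ if a check fails.

At an internal node, we try all pairs of samples for the two children that satisfy (C1). Such a pair, together with the context of $v$, determines the contexts of both children. Given these contexts, the remaining choices in the two subtrees do not interact. We add the two entries and take the minimum over all pairs. Each entry takes time $\exp(\Gamma^{O(1)})L^{O(1)}$. We minimize over the sample of the root and recover the assignment by backtracking.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Apply Lemma~\ref{lem:dp} to every instance from Lemma~\ref{lem:reduce}. Return the bribery of the input that corresponds to a certificate of largest score. It is feasible by the first parts of Lemmas~\ref{lem:reduce} and~\ref{lem:cert}.

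By Lemmas~\ref{lem:reduce} and~\ref{lem:advice}, some listed instance with budget $B'$ has advice $\alpha$ such that $\cost(\beta_\alpha)\le(1-\Gamma^{-7})B'$ and $\ln W(\beta_\alpha)\ge\ln\OPT-18\Gamma^{-2}$. By Lemma~\ref{lem:cert}, a certificate exists, and the returned bribery $\beta$ satisfies
\[
\ln W(\beta)\ge\ln\OPT-18\Gamma^{-2}+\ln(1-\Gamma^{-7})-\Gamma^{-3}\ge\ln\OPT-\Gamma^{-1}.
\]
Hence $W(\beta)\ge e^{-\eps}\OPT\ge(1-\eps)\OPT$. The total time is $\exp(\Gamma^{O(1)})L^{O(1)}$.
\end{proof}

\paragraph{Tightness.}
Together, the two sections give the following.

\begin{corollary}\label{cor:tight}
There are absolute constants $c_1,C_1>0$ such that the following holds for every constant $R>1$.
\begin{enumerate}
\item For fixed rational $\delta\in(0,\frac14]$, an $R$-approximation on $\delta$-bounded instances can be computed in time $\exp(O(n^{C_1\delta}))L^{O(1)}$. Under ETH, it cannot be computed in time $\exp(O(n^{c_1\delta}))L^{O(1)}$.
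\item Let $1/\delta(n)\ge4$ be an integer computable in time polynomial in $n$. If $\delta(n)=O(\log\log n/\log n)$, then an $R$-approximation on $\delta(n)$-bounded instances can be computed in quasi-polynomial time. If $\delta(n)\log n/\log\log n\to\infty$, then under ETH it cannot.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:alg}. The first lower bound is Theorem~\ref{thm:hard} with $\eps=\frac12$, since the gap there tends to infinity and $L=n^{O(1)}$.

For the second lower bound, write $\delta_h=\delta(2^h)$. Then $\delta_hh/\log h\to\infty$, and in particular $\delta_h\ge1/h$ for large $h$. Given a \textsc{Max-Cut} instance, take the least $h$ that satisfies~\eqref{eq:h} with $\eps=\frac12$ and $\delta=\delta_h$. Such an $h$ exists and tends to infinity with $N$. Since $h-1$ violates~\eqref{eq:h},
\[
\log N\ge\frac{\delta_{h-1}(h-1)}{2C_0}-O(\log h),
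\]
so $\log N/\log h\to\infty$, that is, $h=N^{o(1)}$. The gap in Proposition~\ref{prop:reduction} is $\frac23(1+2\delta_h)^{h/2}$, which exceeds $R$ for large $N$. A quasi-polynomial $R$-approximation would thus solve \textsc{Max-Cut} in time $\exp(h^{O(1)})=2^{o(N)}$.
\end{proof}

\section{Conclusion}

We studied bribery in cup tournaments whose match probabilities stay within $\delta$ of $\frac12$, and obtained three main results.
\begin{itemize}
\item For every fixed rational $\delta\in(0,\frac12)$, no polynomial-time algorithm improves on the approximation exponent of bribing nobody, unless $\mathrm P=\mathrm{NP}$. This remains true for the class of instances with equally strong players, unit prices, and a budget that covers all available bribes.
\item For fixed $\delta\le\frac14$ and fixed accuracy, a near-optimal bribery can be found in time $\exp(n^{O(\delta)})$, up to a polynomial factor.
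\item Under ETH, this exponent is optimal up to an absolute constant.
\end{itemize}

Several questions remain. The constants $c_1$ and $C_1$ in Corollary~\ref{cor:tight} are far apart, and we do not know whether the optimal exponent divided by $\delta$ converges as $\delta\to0$. Our hard instances offer bribes in only some of the matches, so the case in which every match is for sale at the same price is open. Finally, the dynamic program needs to know which players belong to each subtournament. It would be interesting to know whether close matches also permit a subexponential approximation scheme when the manipulator chooses the bracket.

\end{document}
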